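# Sharp input-to-state estimates for Timoshenko equations with infinite history memory and arbitrary wave speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a clamped Timoshenko beam with infinite memory in the bending moment and distributed disturbances in both equations. No differential inequality beyond monotonicity is imposed on the relaxation function $g$. For equal wave speeds we prove an input-to-state estimate with $L^q$ gains for every $1\le q\le\infty$, so persistent bounded disturbances are allowed. When $g'\le-k_1g^{\delta_1}$, the decay exponent $\frac1{4(\delta_1-1)}$ obtained by Guo and Zheng for $1<\delta_1<\frac32$ is raised to the optimal value $\frac{2-\delta_1}{2(\delta_1-1)}$, valid for $1<\delta_1<2$. For unequal wave speeds, which they left open, we find the exact order of growth of both disturbance gains for every time exponent and every nonnegative spatial Sobolev index. It follows that the system is polynomially integral input-to-state stable in the state norm if and only if the speeds are equal and the tail of $g$ decays polynomially. The proofs use frequency-domain estimates and a reciprocity identity.

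## 1 Introduction

### 1.1 Decay results for Timoshenko equations with memory

A Timoshenko beam carries shear waves and bending waves. Memory in the bending moment damps the shear waves only through the coupling, so stability depends on whether the two speeds agree. Ammar-Khodja, Benabdallah, Muñoz Rivera and Racke [2] established this for finite memory. For infinite memory with exponentially decaying kernels, Muñoz Rivera and Fernández Sare [14] proved exponential stability at equal speeds and polynomial decay of regular solutions otherwise. Conti, Dell'Oro and Pata [4] characterized the kernels that give exponential stability at equal speeds.

Slower kernels were treated under differential inequalities in [13, 7, 6, 1], and the last three papers cover unequal speeds as well. More recently, Jin, Liang and Xiao [10] obtained polynomial rates for abstract coupled Volterra equations under a commutator condition on the elastic and coupling operators. Bomisso [3] proved two-sided decay laws, involving the tail of the kernel, for abstract systems that satisfy a multiplier estimate and $-g'(s)\ge cg(s)/(1+s)$. These results concern unforced equations.

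### 1.2 Input-to-state stability without exponential decay

Input-to-state stability (ISS) and its integral version (iISS) are due to Sontag [16, 17]. Wakaiki [18] introduced polynomial iISS (PiISS), measuring the initial state in the graph norm. He also related polynomial decay of semigroups to infinite-time admissibility [19]. For periodic forcing, polynomial stability leads to a finite loss of derivatives [5, 11]. These results require a uniform decay rate on the domain of the generator, which the history semigroup of a power-law kernel does not have. Integrability of resolvents, the property behind bounded-input estimates, is classical for Volterra equations of scalar type [9, 15]. A beam with memory in only one equation is not of that type.

The closest work is that of Guo and Zheng [8]. They assume equal speeds and a Tolksdorf condition, which implies $g'\le-k_1g^{\delta_1}$ with $1\le\delta_1<\frac32$. For square-integrable disturbances they prove PiISS in the state norm with exponent $\frac1{4(\delta_1-1)}$, and exponential iISS when $\delta_1=1$. They list unequal speeds and weaker conditions on $g$ as open directions.

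### 1.3 Difficulties and contributions

There are two obstacles. With a slowly decaying kernel, the dissipation does not control the history energy, and the Lyapunov argument of [8] needs disturbances of finite total energy. With unequal speeds, a shear wave of frequency $N$ survives for a time of order $N^2$, so the response depends on the spatial regularity of the disturbance and on the equation it enters.

Our contributions are as follows.

- For equal speeds, we prove ISS with $L^q$ gains for all $1\le q\le\infty$, with no rate assumption on the kernel. The transient is optimal whenever the tail of $g$ is doubling, in particular for power laws.
- For unequal speeds, we determine both gains up to constants, including the logarithmic borderline cases. We also prove a graph-norm estimate with optimal transient.
- We characterize ISS and PiISS in the state norm, and we show that the faster unforced rate stated in [8] is incorrect.

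### 1.4 Organization of the paper

Section 2 states the results. Section 3 treats well-posedness and the transformed equations, and Section 4 derives the auxiliary estimates. The theorems are proved in Section 5, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and of its powers. The pairing $\langle u,v\rangle=\int_0^1u\cdot v\,dx$ is *bilinear*, and is extended to dual spaces. For $\sigma\ge0$, $\mathbb H^\sigma$ is the domain of $(-\partial_x^2)^{\sigma/2}$ with Dirichlet conditions, and $\mathbb H^{-\sigma}$ is its dual. Their norms are $\|\cdot\|_{\pm\sigma}$. Thus $\mathbb H^0=L^2$, $\mathbb H^1=H_0^1$ and $\mathbb H^2=H^2\cap H^1_0$.

A hat denotes the Laplace transform at $\lambda=\varepsilon+i\omega$, and $*$ is convolution on $(0,t)$. The exponent conjugate to $q$ is $q'$. Positive constants $c,C$, including those implicit in $O$ and $\asymp$, may depend on the coefficients, on $g$, on the exponents, and on the majorant $\overline G$ below. They do not depend on time, frequency, data or disturbances.

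## 2 Problem formulation and main results

### 2.1 Problem formulation

Let $\rho_1,\rho_2,k,b>0$. For $0<x<1$ and $t>0$ consider

$$
\begin{aligned}
&\rho_1\phi_{tt}-k(\phi_x+\psi)_x=f,\\
&\rho_2\psi_{tt}-b\psi_{xx}+\int_0^\infty g(s)\psi_{xx}(t-s)\,ds+k(\phi_x+\psi)=h,\\
&\phi=\psi=0\ \text{ at }x=0,1,\qquad \psi(-s)=\psi_0(s)\ \text{ for }s>0,
\end{aligned}\tag{2.1}
$$

where $f,h\in L^1_{\rm loc}([0,\infty);L^2)$. The following assumption is in force throughout.

**Assumption 1.** The function $g:[0,\infty)\to(0,\infty)$ is nonincreasing and locally absolutely continuous on $[0,\infty)$, and $g_0:=\int_0^\infty g<b$.

Set

$$
b_\infty=b-g_0,\qquad G(t)=\int_t^\infty g(s)\,ds,\qquad c_1=\sqrt{k/\rho_1},\qquad c_2=\sqrt{b/\rho_2}.
$$

Put $\nu=0$ if $c_1=c_2$, and $\nu=1$ otherwise.

With $\eta^t(s)=\psi(t)-\psi(t-s)$, the state $X=(\phi,\phi_t,\psi,\psi_t,\eta^t)$ belongs to

$$
\mathcal H=H_0^1\times L^2\times H_0^1\times L^2\times L^2_g(0,\infty;H_0^1),
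$$

$$
\|X\|_{\mathcal H}^2=\rho_1\|\phi_t\|^2+\rho_2\|\psi_t\|^2+k\|\phi_x+\psi\|^2+b_\infty\|\psi_x\|^2+\int_0^\infty g(s)\|\eta^t_x(s)\|^2ds.
$$

The generator $\mathcal A$ is recalled in Section 3. An initial state $X_0\in\mathcal H$ determines the past through $\psi_0(s)=\psi(0)-\eta^0(s)$. As in [8], the estimates involve

$$
m_0=\operatorname*{ess\,sup}_{s>0}\|\psi_{0x}(s)\|,
$$

which is assumed finite wherever it appears.

**Definition 1.** System (2.1) is *$L^q$-ISS* if there are a function $\Upsilon$ of class $\mathcal{KL}$ and a constant $C$ such that

$$
\|X(t)\|_{\mathcal H}\le\Upsilon(\|X_0\|_{\mathcal H}+m_0,t)+C\|(f,h)\|_{L^q(0,t;L^2)}.
$$

For $q<\infty$ this is an iISS estimate with power gains. PiISS in the sense of [8] allows general integral gains, and requires $\Upsilon(r,t)=O(t^{-m})$ for some $m>0$.

**Definition 2.** A *doubling majorant* is a nonincreasing function $\overline G\ge G$ such that $\overline G(t)\le C_0\overline G(2t)$ for some $C_0$ and all $t\ge0$.

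Every kernel has a doubling majorant that decreases strictly to zero, namely $t^{-1}\int_0^tG$.

**Definition 3.** For $1\le q\le\infty$ and $\alpha\ge0$, the gain of $f$ is

$$
\Gamma_f(q,\alpha;T)=\sup\Big\{\max_{0\le t\le T}\|X(t)\|_{\mathcal H}:\ X_0=0,\ h=0,\ \|f\|_{L^q(0,T;\mathbb H^\alpha)}\le1\Big\}.
$$

The gain $\Gamma_h(q,\beta;T)$ is defined by exchanging the roles of $f$ and $h$.

### 2.2 Main results

Fix a doubling majorant $\overline G$.

**Theorem 1 (equal speeds).** *Let $c_1=c_2$ and $1\le q\le\infty$. For all $t\ge0$,*

$$
\|X(t)\|_{\mathcal H}\le C\,\overline G(t)^{1/2}\big(\|X_0\|_{\mathcal H}+m_0\big)+C\|f\|_{L^q(0,t;L^2)}+C\|h\|_{L^q(0,t;L^2)}.\tag{2.2}
$$

For unequal speeds, put $\sigma_q=2-2/q$ and, for $T\ge2$,

$$
\Lambda_q(\sigma,T)=
\begin{cases}
T^{(\sigma_q-\sigma)/2},&\sigma<\sigma_q,\\
(\log T)^{\max\{0,\,1/2-1/q\}},&\sigma=\sigma_q,\\
1,&\sigma>\sigma_q.
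\end{cases}
$$

**Theorem 2 (unequal speeds).** *Let $c_1\ne c_2$, $1\le q\le\infty$ and $\alpha,\beta\ge0$. For $T\ge2$,*

$$
\Gamma_f(q,\alpha;T)\asymp\Lambda_q(\alpha,T),\qquad \Gamma_h(q,\beta;T)\asymp\Lambda_q(\beta+1,T).\tag{2.3}
$$

*Thus the gains are bounded in $T$ exactly in the following cases.*

| | $f\in L^q(\mathbb H^\alpha)$ | $h\in L^q(\mathbb H^\beta)$ |
|---|---|---|
| $1\le q\le2$ | $\alpha\ge2-2/q$ | $\beta\ge0$ |
| $2<q\le\infty$ | $\alpha>2-2/q$ | $\beta>1-2/q$ |

*For such $\alpha,\beta$, every $X_0\in D(\mathcal A)$ and every $t\ge0$,*

$$
\begin{aligned}
\|X(t)\|_{\mathcal H}\le{}&C\,\overline G(t)^{1/2}\big(\|X_0\|_{\mathcal H}+m_0\big)+C(1+t)^{-1/2}\|\mathcal AX_0\|_{\mathcal H}\\
&+C\|f\|_{L^q(0,t;\mathbb H^\alpha)}+C\|h\|_{L^q(0,t;\mathbb H^\beta)}.
\end{aligned}\tag{2.4}
$$

**Theorem 3 (optimality of the transients).** *Let $f=h=0$.*

*(i) For any speeds, the solution with $X_0=(0,0,\sin\pi x,0,0)\in D(\mathcal A)$ has $m_0<\infty$ and satisfies*

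$$
\|X(t)\|_{\mathcal H}^2\ge\frac{\pi^2b_\infty}{2b}\,G(t),\qquad t\ge0.
$$

*(ii) If $c_1\ne c_2$, then for every $t\ge1$ there is $X_0\in D(\mathcal A)$ with*

$$
m_0=0,\qquad\|X_0\|_{\mathcal H}=1,\qquad\|\mathcal AX_0\|_{\mathcal H}\le Ct^{1/2},\qquad\|X(t)\|_{\mathcal H}\ge\tfrac12.
$$

**Corollary 1.**

*(i) For each $q\in[1,\infty]$, system (2.1) is $L^q$-ISS if and only if $c_1=c_2$.*

*(ii) It is PiISS in the sense of [8] if and only if $c_1=c_2$ and $G(t)=O(t^{-m})$ for some $m>0$.*

*(iii) If $c_1=c_2$ and $g'\le-k_1g^{\delta_1}$ with $k_1>0$ and $1<\delta_1<2$, then (2.2) holds with $\overline G(t)^{1/2}$ replaced by*

$$
(1+t)^{-\frac{2-\delta_1}{2(\delta_1-1)}}.
$$

*No larger exponent is valid for this class of kernels.*

**Remark 2.1.** The exponent in (iii) is $4-2\delta_1$ times the PiISS exponent of [8, Theorem 1]. It is therefore strictly larger throughout the range $1<\delta_1<\frac32$ considered there.

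For $f=h=0$, that theorem also states the exponent $\frac1{2(\delta_1-1)}$. Theorem 3(i) disproves this for $g(s)=c(1+s)^{-1/(\delta_1-1)}$ with small $c$, a kernel that satisfies the hypotheses of [8]. In the proof given there, a bound for $\int_0^t\|\eta_x^t(s)\|^2ds$ is used for the integral over $(0,\infty)$. A related problem in [13] was noted in [4, Section 4].

**Remark 2.2.** The exponential case follows from known results. For $c_1=c_2$, [4, Theorem 1] states that the semigroup is exponentially stable if and only if $g(t+s)\le Ce^{-ct}g(s)$ for some $C,c>0$ and all $t,s\ge0$. This covers $\delta_1=1$. The first term in (2.2) can then be replaced by $Ce^{-c't}\|X_0\|_{\mathcal H}$.

**Remark 2.3.** For unequal speeds, quadratic iISS gains are available for $f\in L^2(H_0^1)$ and $h\in L^2(L^2)$, and the derivative on $f$ is necessary. Bounded $L^2$-valued disturbances have gains of order $T$ through $f$ and $T^{1/2}$ through $h$. Even $f\in L^\infty(\mathbb H^2)$ and $h\in L^\infty(\mathbb H^1)$ have gains of order $\sqrt{\log T}$. Whenever a gain is unbounded, the uniform boundedness principle gives a single disturbance in that class with an unbounded response.

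## 3 Well-posedness and the transformed equations

For $X=(\phi,p,\psi,z,\eta)\in\mathcal H$, define the shear force, the bending moment and the vector $Z$ by

$$
S=k(\phi_x+\psi),\qquad M=b_\infty\psi_x+\int_0^\infty g(s)\eta_x(s)\,ds,\qquad Z=(p,S,z,M).
$$

Then $\|Z\|\le C\|X\|_{\mathcal H}$. The generator is

$$
\mathcal AX=\big(p,\ S_x/\rho_1,\ z,\ (M_x-S)/\rho_2,\ z-\eta_s\big).
$$

Its domain is given by $p,z\in H_0^1$, $S,M\in H^1$, $\eta_s\in L_g^2(0,\infty;H^1_0)$ and $\eta(0)=0$.

The operator $\mathcal A$ generates a contraction semigroup on $\mathcal H$; see [4, Section 3] or [8, Proposition 1]. The Lumer–Phillips argument uses only Assumption 1 and holds for any speeds. Solutions of (2.1) are understood as mild solutions, and they satisfy $\eta^t(s)=\psi(t)-\psi(t-s)$. Hence

$$
M=b\psi_x-g*\psi_x-\zeta,\qquad\zeta(t)=\int_0^\infty g(t+s)\psi_{0x}(s)\,ds.\tag{3.1}
$$

Define

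$$
\mathcal E(t)=\rho_1\|\phi_t\|^2+\rho_2\|\psi_t\|^2+k\|\phi_x+\psi\|^2+b\|\psi_x\|^2,\qquad r(t)=\int_0^\infty g(t+s)\|\psi_{0x}(s)\|^2ds.
$$

The function $r$ is nonincreasing, $r(0)\le C\|X_0\|_{\mathcal H}^2$, and

$$
\|X(t)\|_{\mathcal H}^2\le C\big(\mathcal E(t)+(g*\mathcal E)(t)+r(t)\big).\tag{3.2}
$$

We have $\zeta'(t)=\int_0^\infty g'(t+s)\psi_{0x}(s)\,ds$. The Cauchy–Schwarz inequality with weights $g$ and $|g'|$, together with Fubini's theorem, gives

$$
\|\zeta(t)\|^2\le g_0r(t),\qquad\int_0^\infty\|\zeta'(t)\|^2dt\le g(0)r(0).\tag{3.3}
$$

For $\operatorname{Re}\lambda\ge0$ put

$$
B(\lambda)=b-\hat g(\lambda),\qquad d(\lambda)=\frac\lambda{B(\lambda)}-\frac\lambda b.
$$

The next lemma shows that $d$ behaves like a bounded friction coefficient. This is the frequency-domain form of MacCamy's transformation [12].

**Lemma 3.1.**

*(i) We have $\operatorname{Re}B\ge b_\infty$ and $|B|\le2b$. The functions $d$, $\partial_\lambda d$ and $\lambda\partial_\lambda B$ are bounded on $\operatorname{Re}\lambda>0$.*

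*(ii) If $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, then $\operatorname{Re}(\lambda/B)>0$.*

*(iii) As $|\omega|\to\infty$, $d(\varepsilon+i\omega)\to g(0)/b^2$ uniformly for $0\le\varepsilon\le1$.*

*Proof.* The bounds on $B$ follow from $|\hat g|\le g_0$. Monotonicity gives $\int_0^\infty|g'|=g(0)$ and $\int_0^\infty s|g'(s)|\,ds=g_0$. Thus

$$
\mu(\lambda):=\lambda\hat g(\lambda)=g(0)+\int_0^\infty e^{-\lambda s}g'(s)\,ds
$$

and $\partial_\lambda\mu$ are bounded. Part (i) now follows from

$$
\lambda\partial_\lambda B=\hat g-\partial_\lambda\mu,\qquad d=\frac\mu{bB},\qquad\partial_\lambda d=\frac{\partial_\lambda\mu}{bB}-\frac{\hat g\,\lambda\partial_\lambda B}{bB^2}.
$$

The family $\{e^{-\varepsilon s}g'\}_{0\le\varepsilon\le1}$ is compact in $L^1$, so the Riemann–Lebesgue lemma gives (iii). Finally, integration by parts yields

$$
\operatorname{Re}(\lambda\overline B)=\varepsilon\operatorname{Re}B-\int_0^\infty\big(e^{-\varepsilon s}g(s)\big)'(1-\cos\omega s)\,ds,
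$$

which is positive unless $\lambda=0$. ∎

We use two forms of the transformed system. Assume $F=(f,h)\in L^1(0,\infty;L^2)$. Then $\hat X(\lambda)\in D(\mathcal A)$ for $\varepsilon>0$, by the resolvent formula.

*Second-order form.* Let $u=(\phi,\psi)$, $V=(H_0^1)^2$ and $\rho=\operatorname{diag}(\rho_1,\rho_2)$. Define $K(\lambda),P(\lambda):V\to V'$ by

$$
\langle Ku,v\rangle=k\langle\phi_x+\psi,v^1_x+v^2\rangle+B\langle\psi_x,v^2_x\rangle,\qquad P=\lambda^2\rho+K.
$$

Both operators are symmetric for the bilinear pairing. By (3.1),

$$
P\hat u=\rho\big(\lambda u(0)+u_t(0)\big)+\hat F-(0,\hat\zeta_x).\tag{3.4}
$$

*First-order form.* For $Z=(p,S,z,M)\in H_0^1\times H^1\times H_0^1\times H^1$, let $L(\lambda)Z=a$ denote the system

$$
\begin{aligned}
\rho_1\lambda p-S_x&=a_1,&\qquad \lambda S/k-p_x-z&=a_2,\\
\rho_2\lambda z-M_x+S&=a_3,&\lambda M/B-z_x&=a_4.
\end{aligned}\tag{3.5}
$$

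We number these equations by the index of $a_j$. We have $L=\lambda Q+d\Pi-J$, where

$$
Q=\operatorname{diag}(\rho_1,1/k,\rho_2,1/b),\qquad\Pi=\operatorname{diag}(0,0,0,1),\qquad JZ=(S_x,\,p_x+z,\,M_x-S,\,z_x).
$$

The operator $J$ is skew-adjoint on $(L^2)^4$. Hence (3.5) implies

$$
\varepsilon\big(\rho_1\|p\|^2+\|S\|^2/k+\rho_2\|z\|^2\big)+\operatorname{Re}(\lambda/B)\|M\|^2=\operatorname{Re}\langle Z,\bar a\rangle.\tag{3.6}
$$

For an unforced solution, (3.1) gives $\hat\psi_x=(\hat M+\hat\zeta)/B$, and therefore

$$
L\hat Z=a^0-B^{-1}\big(0,0,0,\zeta(0)+\widehat{\zeta'}\big),\qquad a^0=(\rho_1\phi_t,\ \phi_x+\psi,\ \rho_2\psi_t,\ \psi_x)\big|_{t=0}.\tag{3.7}
$$

**Lemma 3.2.**

*(i) $P(\lambda)$ is invertible for $\operatorname{Re}\lambda\ge0$, and its inverse is bounded on compact subsets of this closed half-plane.*

*(ii) $R(\lambda)=L(\lambda)^{-1}$ exists and is analytic for $\operatorname{Re}\lambda>0$. For real $\lambda>0$, $\|R(\lambda)\|\le C/\lambda$.*

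*Proof.* Since $\operatorname{Re}B\ge b_\infty$, the operator $K$ is coercive. Thus $P(0)$ is invertible, and the compact perturbation $P(\lambda)$ of $K(\lambda)$ is Fredholm of index zero.

Suppose $P(\lambda)u=0$ with $\lambda\ne0$. Then $Z=(\lambda\phi,k(\phi_x+\psi),\lambda\psi,B\psi_x)$ solves (3.5) with $a=0$. Identity (3.6) and Lemma 3.1(ii) give $M=0$, so $\psi=0$. The third equation gives $S=0$, and the first gives $\phi=0$. Continuity of $P$ completes (i).

For $\varepsilon>0$, the operator $L$ is $-J$ plus a diagonal matrix whose entries have positive real parts. It is therefore invertible, and $\|R\|$ is at most the reciprocal of the smallest of these real parts. For real $\lambda$ we have $\lambda/B\ge\lambda/b$. This proves (ii). ∎

## 4 Auxiliary estimates

Write $N=|\lambda|$ and

$$
W=\operatorname{diag}(N^{-\nu},N^{-\nu},1,1),\qquad\Omega=\{\varepsilon+i\omega:\ 0<\varepsilon\le1,\ |\omega|\ge\omega_0\}.
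$$

The number $\omega_0\ge1$ is fixed in the first lemma, which recovers all components of $Z$ from the bending moment.

**Lemma 4.1.** *If $\omega_0$ is large enough, $\lambda\in\Omega$ and $Z=R(\lambda)a$, then*

$$
\|p\|_{L^\infty}+\|S\|_{L^\infty}\le C(N^\nu\|M\|+\|a\|),\tag{4.1}
$$

$$
\|WZ\|^2\le C\operatorname{Re}\langle Z,\bar a\rangle+CN^{-2\nu}\|a\|^2,\tag{4.2}
$$

$$
\|WZ\|\le C\|W^{-1}a\|.\tag{4.3}
$$

*Proof.* By the first two equations of (3.5), the functions $w_\pm=S\pm\rho_1c_1p$ satisfy

$$
\partial_xw_\pm=\pm(\lambda/c_1)w_\pm-a_1\mp\rho_1c_1(z+a_2).
$$

Both equal $S_0:=S|_{x=0}$ at $x=0$. Since $\varepsilon\le1$, we obtain, uniformly in $x$,

$$
w_\pm=S_0e^{\pm\lambda x/c_1}+O(\|z\|+\|a\|).\tag{4.4}
$$

Fix $\chi\in C_c^\infty(\frac12,1)$ with $\chi\ge0$ and $\int\chi=1$, and put $E(x)=e^{-\lambda x/c_1}$. As $\int\chi E^2=O(N^{-1})$, (4.4) gives

$$
\langle S,\chi E\rangle=\big(\tfrac12+O(N^{-1})\big)S_0+O(\|z\|+\|a\|).
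$$

We compute the same pairing from $S=M_x-\rho_2\lambda z+a_3$. Integration by parts and the fourth equation give

$$
\langle M_x,\chi E\rangle=\frac\lambda{c_1}\langle M,\chi E\rangle+O(\|M\|),
$$

$$
\lambda\langle z,\chi E\rangle=c_1\langle(\chi z)_x,E\rangle=\frac{c_1\lambda}B\langle M,\chi E\rangle+O(\|z\|+\|a\|).
$$

Using $\lambda/B=\lambda/b+O(1)$, we find

$$
\langle S,\chi E\rangle=\frac\lambda{c_1}\Big(1-\frac{c_1^2}{c_2^2}\Big)\langle M,\chi E\rangle+O(\|M\|+\|z\|+\|a\|).
$$

The leading term vanishes when $\nu=0$. For large $N$, comparing the two expressions bounds $S_0$, and (4.4) yields

$$
\|p\|_{L^\infty}+\|S\|_{L^\infty}\le C(N^\nu\|M\|+\|z\|+\|a\|).\tag{4.5}
$$

Pairing the third equation with $\bar z$ gives

$$
\rho_2\lambda\|z\|^2=-\langle M,\bar z_x\rangle+\langle a_3-S,\bar z\rangle.
$$

Since $\|z_x\|\le CN\|M\|+\|a\|$, it follows that

$$
\|z\|\le C(\|M\|+N^{-1}\|S\|+N^{-1}\|a\|).
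$$

Insert (4.5) and absorb $CN^{-1}\|z\|$. This gives $\|z\|\le C(\|M\|+N^{-1}\|a\|)$, hence (4.1), and also

$$
\|WZ\|\le C(\|M\|+N^{-\nu}\|a\|).
$$

For large $\omega_0$, (3.6) and Lemma 3.1(iii) give $\|M\|^2\le C\operatorname{Re}\langle Z,\bar a\rangle$. This proves (4.2). Estimate (4.3) follows because $|\langle Z,\bar a\rangle|\le\|WZ\|\,\|W^{-1}a\|$ and $\|a\|\le\|W^{-1}a\|$. ∎

For a fixed right-hand side, integration in frequency removes the factor $W^{-1}$.

**Lemma 4.2.** *For $a\in(L^2)^4$ and $0<\varepsilon\le1$,*

$$
\int_{|\omega|\ge\omega_0}\|WR(\varepsilon+i\omega)a\|^2d\omega\le C\|a\|^2.
$$

*Proof.* Let $\nu=0$ and put $R_0(\lambda)=((\lambda+1)Q-J)^{-1}$. This is the Laplace transform of $e^{-t}e^{tQ^{-1}J}Q^{-1}$, and the group $e^{tQ^{-1}J}$ is bounded. Plancherel's theorem gives $\int\|R_0a\|^2d\omega\le C\|a\|^2$. The claim follows from (4.3) and the identity $R=R_0+R(Q-d\Pi)R_0$.

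Let $\nu=1$. By (3.6), the harmonic function $\mathfrak h(\lambda)=\operatorname{Re}\langle R(\lambda)a,\bar a\rangle$ is nonnegative on $\operatorname{Re}\lambda>0$. It therefore dominates the Poisson integral of its values on the line $\operatorname{Re}\lambda=\varepsilon$. For $y>0$, Lemma 3.2(ii) gives

$$
\frac1\pi\int_{\mathbb R}\frac{y^2}{y^2+\omega^2}\,\mathfrak h(\varepsilon+i\omega)\,d\omega\le y\,\mathfrak h(\varepsilon+y)\le C\|a\|^2.
$$

Let $y\to\infty$ and integrate (4.2), noting that $N^{-2}$ is integrable on $|\omega|\ge\omega_0$. ∎

We next estimate one derivative in $\lambda$.

**Lemma 4.3.** *Let $Z=(p,S,z,M)=R(\lambda)a$, with $a$ independent of $\lambda$. On $\Omega$,*

$$
\|\partial_\lambda p\|_{-3\nu}+\|\partial_\lambda z\|_{-2\nu}\le C\|WZ\|.
$$

*Proof.* The derivative $\tilde Z=\partial_\lambda Z$ solves (3.5) with right-hand side $\tilde a=-(Q+(\partial_\lambda d)\Pi)Z$. Lemma 3.1 gives $\|\tilde a\|\le C\|Z\|$. For $\nu=0$ the claim follows from (4.3).

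Let $\nu=1$ and $y=\|WZ\|$. Using (4.3) and then (4.1), we get

$$
\|\tilde a\|\le CNy,\qquad\|\tilde z\|+\|\tilde M\|\le CN^2y,\qquad\|\tilde S\|_{L^\infty}\le CN^3y.
$$

Pair the first, second and fourth equations, in this order, with a function $\vartheta$ subject to no boundary condition, and integrate by parts. Only the first equation produces boundary terms, and these are controlled by $\|\tilde S\|_{L^\infty}$. We obtain

$$
\begin{aligned}
|\langle\tilde p,\vartheta\rangle|&\le CN^{-1}\big(\|\tilde S\|_{L^\infty}+\|\tilde a\|\big)\|\vartheta\|_{H^1}\le CN^2y\|\vartheta\|_{H^1},\\
|\langle\tilde S,\vartheta\rangle|&\le CN^{-1}\big(|\langle\tilde p,\vartheta_x\rangle|+(\|\tilde z\|+\|\tilde a\|)\|\vartheta\|\big)\le CNy\|\vartheta\|_{H^2},\\
|\langle\tilde M,\vartheta\rangle|&\le CN^{-1}\big(\|\tilde z\|+\|\tilde a\|\big)\|\vartheta\|_{H^1}\le CNy\|\vartheta\|_{H^1}.
\end{aligned}
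$$

If $\vartheta$ vanishes at both endpoints, the first and third equations now give

$$
\begin{aligned}
\rho_1\lambda\langle\tilde p,\vartheta\rangle&=-\langle\tilde S,\vartheta_x\rangle+\langle\tilde a_1,\vartheta\rangle=O(Ny\|\vartheta\|_{H^3}),\\
\rho_2\lambda\langle\tilde z,\vartheta\rangle&=-\langle\tilde M,\vartheta_x\rangle+\langle\tilde a_3-\tilde S,\vartheta\rangle=O(Ny\|\vartheta\|_{H^2}).
\end{aligned}
$$

Divide by $\lambda$, and take $\vartheta\in\mathbb H^3$ and $\vartheta\in\mathbb H^2$ respectively. ∎

We say that a solution has *zero past* if $\psi_0(s)=0$ for $s>0$, that is, $\eta^0\equiv\psi(0)$. Its data $(u(0),u_t(0))\in V\times(L^2)^2$ are arbitrary. For such a solution, $\zeta=0$ and $\|X_0\|_{\mathcal H}^2=\mathcal E(0)$.

**Proposition 1.** *Every unforced solution with zero past satisfies, for $0\le\theta\le1$,*

$$
\int_0^\infty(1+t)^{2\theta}\Big(\|\phi_t\|^2_{-\nu(1+2\theta)}+\|\psi_t\|^2_{-2\nu\theta}\Big)dt\le C\|X_0\|_{\mathcal H}^2.\tag{4.6}
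$$

*Proof.* Let $0<\varepsilon\le1$. By (3.4),

$$
\widehat{u_t}=\lambda\hat u-u(0),\qquad\partial_\lambda\widehat{u_t}=\hat u+P^{-1}\big(\lambda\rho u(0)-\lambda(\partial_\lambda P)\hat u\big).
$$

For $|\omega|\le\omega_0$, both expressions are $O(\|X_0\|_{\mathcal H})$ in $V$, by Lemmas 3.1(i) and 3.2(i). The derivative $\partial_\lambda B$, which may be unbounded near zero, enters only through $\lambda\partial_\lambda B$.

For $|\omega|\ge\omega_0$ we use $\hat Z=Ra^0$. The first equation of (3.5) gives $\|\hat p\|_{-1}\le CN^{-1}(\|\hat S\|+\|a^0\|)$. Together with Lemma 4.3, this shows that

$$
\|\hat p\|_{-\nu}+\|\hat z\|+\|\partial_\lambda\hat p\|_{-3\nu}+\|\partial_\lambda\hat z\|_{-2\nu}\le C\big(\|WRa^0\|+N^{-1}\|a^0\|\big).
$$

By Lemma 4.2, the right-hand side has $L^2(d\omega)$ norm at most $C\|X_0\|_{\mathcal H}$. Plancherel's theorem and the limit $\varepsilon\downarrow0$ prove (4.6) for $\theta=0$ and $\theta=1$. The remaining values follow from the interpolation inequality for the norms $\|\cdot\|_\sigma$ and Hölder's inequality in time. ∎

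**Lemma 4.4.** *Consider an unforced solution with zero past and $\|X_0\|_{\mathcal H}\le1$. If $\nu=0$, then $\|u_t\|_{L^{q'}(0,\infty;L^2)}\le C$. If $\nu=1$, then for $\alpha,\beta\ge0$ and $T\ge2$,*

$$
\|\phi_t\|_{L^{q'}(0,T;\mathbb H^{-\alpha})}\le C\Lambda_q(\alpha,T),\qquad\|\psi_t\|_{L^{q'}(0,T;\mathbb H^{-\beta})}\le C\Lambda_q(\beta+1,T).
$$

*Proof.* Contractivity gives $\|u_t(t)\|\le C$. If $\nu=0$, then (4.6) with $\theta=1$ and the Cauchy–Schwarz inequality bound $u_t$ in $L^1(0,\infty;L^2)$. This proves the first claim.

Let $\nu=1$. Take either $y(t)=\|\phi_t\|_{-\alpha}$ and $\sigma=\alpha$, or $y(t)=\|\psi_t\|_{-\beta}$ and $\sigma=\beta+1$. Since $\sigma_q=2/q'\le2$, we may assume $\sigma\le3$.

Suppose $\sigma\le1$. Then $y$ is bounded in $L^{2/\sigma}\cap L^\infty$. This follows from (4.6) with $\theta=0$ and, in the first case, from $\|\phi_t\|_{-\sigma}\le\|\phi_t\|^{1-\sigma}\|\phi_t\|_{-1}^\sigma$. If $\sigma\ge\sigma_q$, we get a uniform $L^{q'}$ bound. Otherwise Hölder's inequality gives $CT^{1/q'-\sigma/2}$.

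Suppose $1<\sigma\le3$. Then $(1+t)^{(\sigma-1)/2}y$ is bounded in $L^2$. For $q\le2$ we use $L^2\cap L^\infty\subset L^{q'}$. For $q>2$, define $\varrho$ by $1/\varrho=1/2-1/q=(\sigma_q-1)/2$. Hölder's inequality gives

$$
\|y\|_{L^{q'}(0,T)}\le C\Big(\int_0^T(1+t)^{-\frac{\sigma-1}{\sigma_q-1}}dt\Big)^{1/\varrho}\le C\Lambda_q(\sigma,T).\qquad∎
$$

## 5 ISS assessment

By linearity, a solution is the sum of a response from rest and an unforced solution. We bound these in turn, and then prove the lower bounds.

### 5.1 Upper bounds for the gains

The following identity is a version of the classical reciprocal theorem of elastodynamics, associated with Graffi.

**Lemma 5.1.** *Let $u$ be the response to $F=(f,h)$ with $X_0=0$, and let $S,M$ be its shear force and bending moment. Let $v=(v^1,v^2)$ be an unforced solution with zero past. Then*

$$
\langle\rho u_t(t),v_t(0)\rangle-\langle S(t),v_x^1(0)+v^2(0)\rangle-\langle M(t),v^2_x(0)\rangle=\int_0^t\langle F(t-s),v_t(s)\rangle\,ds.\tag{5.1}
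$$

*Proof.* By causality we may assume $F\in L^1(0,\infty;L^2)$. Equation (3.4) gives

$$
P\hat u=\hat F,\qquad P\widehat{v_t}=\lambda\rho v_t(0)-Kv(0).
$$

By the symmetry of $P$ and $K$,

$$
\langle\hat F,\widehat{v_t}\rangle=\langle\lambda\rho\hat u,v_t(0)\rangle-\langle K\hat u,v(0)\rangle.
$$

Thus the two sides of (5.1) are bounded continuous functions with the same Laplace transform. ∎

**Proposition 2.** *If $\nu=0$, then $\Gamma_f(q,0;T)+\Gamma_h(q,0;T)\le C$ for all $T>0$. If $\nu=1$, the upper bounds in (2.3) hold.*

*Proof.* Let $u$ be a response from rest, and let $\mathcal E$ attain its maximum $\mathcal E_*$ on $[0,T]$ at $t_*$. Apply (5.1) at $t_*$ with

$$
v(0)=-u(t_*),\qquad v_t(0)=u_t(t_*).
$$

The initial state of $v$ has norm $\mathcal E_*^{1/2}$. By (3.1), the left-hand side of (5.1) equals

$$
\mathcal E_*-\langle(g*\psi_x)(t_*),\psi_x(t_*)\rangle\ge(1-g_0/b)\,\mathcal E_*.
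$$

For $\nu=1$, Lemma 4.4 bounds the right-hand side by

$$
C\mathcal E_*^{1/2}\Big(\Lambda_q(\alpha,T)\|f\|_{L^q(0,T;\mathbb H^\alpha)}+\Lambda_q(\beta+1,T)\|h\|_{L^q(0,T;\mathbb H^\beta)}\Big).
$$

For $\nu=0$ the bound is $C\mathcal E_*^{1/2}\|F\|_{L^q(0,T;L^2)}$. Finally $r=0$, so (3.2) gives $\max_{[0,T]}\|X\|_{\mathcal H}^2\le C\mathcal E_*$. ∎

### 5.2 The transient

In this subsection $f=h=0$. If $\nu=1$ we assume $X_0\in D(\mathcal A)$. If $\nu=0$, terms with the factor $\nu$ are omitted.

**Lemma 5.2.** *For $T\ge1$,*

$$
T\|X(T)\|_{\mathcal H}^2\le C\Big(\|X_0\|_{\mathcal H}^2+\nu\|\mathcal AX_0\|_{\mathcal H}^2+\int_0^Tr(t)\,dt\Big).
$$

*Proof.* Take $\varepsilon=1/T$. In (3.7), apply Lemma 4.2 to the terms containing $a^0$ and $\zeta(0)$; the scalar factor $B^{-1}$ is bounded. Apply (4.3) to the term containing $\widehat{\zeta'}$, on which $W^{-1}$ acts as the identity. By (3.3), for every $X_0\in\mathcal H$,

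$$
\int_{|\omega|\ge\omega_0}\|W\hat Z\|^2d\omega\le C\|X_0\|_{\mathcal H}^2.\tag{5.2}
$$

If $\nu=1$, we follow the idea of the second-order energy method [14] and apply (5.2) to $\dot X$, whose initial state is $\mathcal AX_0$. Since

$$
\|\hat Z\|\le\|W(\lambda\hat Z-Z(0))\|+N^{-1}\|Z(0)\|,
$$

we obtain in both cases

$$
\int_{|\omega|\ge\omega_0}\|\hat Z\|^2d\omega\le C\big(\|X_0\|_{\mathcal H}^2+\nu\|\mathcal AX_0\|_{\mathcal H}^2\big).
$$

For $|\omega|\le\omega_0$, (3.4) and Lemma 3.2(i) give $\|\hat Z\|\le C(\|X_0\|_{\mathcal H}+\|\hat\zeta\|)$. Recall that $\hat\psi_x=(\hat M+\hat\zeta)/B$. Plancherel's theorem and (3.3) then yield

$$
\int_0^\infty e^{-2t/T}\mathcal E(t)\,dt\le C\Big(\|X_0\|_{\mathcal H}^2+\nu\|\mathcal AX_0\|_{\mathcal H}^2+\int_0^\infty e^{-2t/T}r(t)\,dt\Big).
$$

Since $r$ is nonincreasing, the last integral is at most $C\int_0^Tr$. To finish, integrate (3.2) over $(0,T)$ and use that $\|X(t)\|_{\mathcal H}$ is nonincreasing. ∎

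We iterate this estimate along a geometric sequence of times. A recursion of the same kind, derived from different hypotheses, is used in [3].

**Proposition 3.** *Let $D=\|X_0\|_{\mathcal H}+m_0$. Then*

$$
\|X(t)\|_{\mathcal H}^2\le C\,\Theta(t),\qquad\Theta(t):=\overline G(t)D^2+\frac{\nu\|\mathcal AX_0\|_{\mathcal H}^2}{1+t}.
$$

*Proof.* Assume $D>0$ and let $T\ge1$. We have $\|\psi_x(s)\|\le CD$ for almost every $s\in\mathbb R$, and $\|\psi_x(s)\|\le C\|X(T)\|_{\mathcal H}$ for $s\ge T$.

Restart the solution at time $2T$. Splitting the integral at $s=T$, we bound the function $r$ of the restarted solution by

$$
\int_0^\infty g(t+s)\|\psi_x(2T-s)\|^2ds\le CG(t)\|X(T)\|_{\mathcal H}^2+CG(T)D^2.
$$

Contractivity gives $\|X(2T)\|_{\mathcal H}\le\|X(T)\|_{\mathcal H}$ and, if $\nu=1$, $\|\mathcal AX(2T)\|_{\mathcal H}\le\|\mathcal AX_0\|_{\mathcal H}$. Lemma 5.2 therefore implies

$$
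\|X(3T)\|_{\mathcal H}^2\le\varsigma(T)\|X(T)\|_{\mathcal H}^2+C\Theta(T),\qquad\varsigma(T)=\frac CT\Big(1+\int_0^TG\Big).
$$

Here $\varsigma(T)\to0$ as $T\to\infty$, and $\Theta(T)\le\max\{C_0^2,3\}\,\Theta(3T)$. Hence there is $T_0$, independent of the data, such that $y=\|X\|_{\mathcal H}^2/\Theta$ satisfies

$$
y(3T)\le\tfrac12y(T)+C,\qquad T\ge T_0.
$$

On $[0,3T_0]$ we have $y\le1/\overline G(3T_0)$. Induction over the intervals $[3^jT_0,3^{j+1}T_0]$ shows that $y\le C$. ∎

### 5.3 Lower bounds for unequal speeds

Let $c_1\ne c_2$. We first construct long-lived shear waves.

**Lemma 5.3.** *Let $\xi=2\pi n$, where $n$ is a sufficiently large integer. There are $\omega=c_1\xi+O(\xi^{-1})$ and an unforced solution $v$ with zero past and $v(0)=0$, whose state $Y$ satisfies*

$$
Y(0)\in D(\mathcal A),\qquad\|Y(0)\|_{\mathcal H}=\sqrt{k/2}+O(\xi^{-1}),\qquad\|\mathcal AY(0)\|_{\mathcal H}\le C\xi.
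$$

*Moreover, for $0<\delta\le1$ and $0\le t\le\delta\xi^2$,*

$$
\|v^1_t-c_1\cos\omega t\,\sin\xi x\|+\|v^1_x+v^2-\sin\omega t\,\cos\xi x\|\le C(\sqrt\delta+\xi^{-1}),\tag{5.3}
$$

*with $C$ independent of $\delta$.*

*Proof.* Define

$$
\gamma=\frac k{\rho_2(c_1^2-c_2^2)\xi^2},\qquad\omega=c_1\xi\sqrt{1+\gamma},\qquad\kappa=\frac\omega{c_2},\qquad\tilde\gamma=\frac{k\gamma}{\rho_1(c_1^2-c_2^2)\kappa}.
$$

Thus $\gamma=O(\xi^{-2})$ and $\tilde\gamma=O(\xi^{-3})$. To meet the boundary conditions we use

$$
\mathsf c(x)=(1-x)\cos\kappa x+x\cos\kappa(1-x),\qquad\mathsf s(x)=(1-x)\sin\kappa x-x\sin\kappa(1-x).
$$

At both endpoints $\mathsf c=1$ and $\mathsf s=0$. Uniformly in $x$,

$$
\mathsf c'+\kappa\mathsf s=O(1),\qquad\mathsf c''+\kappa^2\mathsf c=O(\xi),\qquad\mathsf s''+\kappa^2\mathsf s=O(\xi).
$$

The functions

$$
\Phi=\xi^{-1}\sin\xi x+\tilde\gamma\,\mathsf s,\qquad\Psi=\gamma(\cos\xi x-\mathsf c)
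$$

vanish at both endpoints. Direct substitution gives

$$
\begin{aligned}
e_1&:=-\rho_1\omega^2\Phi-k(\Phi'+\Psi)'\\
&=-k\tilde\gamma(\mathsf s''+\kappa^2\mathsf s)+k\gamma(\mathsf c'+\kappa\mathsf s)=O(\xi^{-2}),\\[2pt]
e_2&:=-\rho_2\omega^2\Psi-b\Psi''+k(\Phi'+\Psi)\\
&=(k\gamma-\rho_2c_1^2\xi^2\gamma^2)\cos\xi x+b\gamma(\mathsf c''+\kappa^2\mathsf c)+k(\tilde\gamma\,\mathsf s'-\gamma\,\mathsf c)=O(\xi^{-1}).
\end{aligned}
$$

Let $Y(0)=(0,\omega\Phi,0,\omega\Psi,0)$. Then $\mathcal AY(0)=(\omega\Phi,0,\omega\Psi,0,\omega\Psi)$, and the claims about $Y(0)$ follow.

The function $\sin(\omega t)(\Phi,\Psi)$, extended by zero to $t<0$, solves (2.1) with initial state $Y(0)$ and disturbances

$$
f=e_1\sin\omega t,\qquad h=e_2\sin\omega t+\big(g*\sin(\omega\,\cdot)\big)(t)\,\Psi''.
$$

Integration by parts gives $|g*\sin(\omega\,\cdot)|\le2g(0)/\omega$. Since $\Psi''=O(1)$, we have $\|f(t)\|\le C\xi^{-2}$ and $\|h(t)\|\le C\xi^{-1}$.

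Apply Proposition 2 with $q=1$ for $f$ and with $q=2$ for $h$. It shows that the state of this explicit solution differs from $Y(t)$ by at most $C(t\xi^{-2}+t^{1/2}\xi^{-1})$. This proves (5.3). ∎

**Proposition 4.** *The lower bounds in (2.3) hold.*

*Proof.* **Step 1: one resonant disturbance.** Take $\xi,\omega,v$ from Lemma 5.3 and $\chi$ from Lemma 4.1. Suppose that $\tau:=\delta\xi^2\le T$, and define

$$
w_\xi(x,t)=-\frac1{k\xi}\,\chi\Big(\frac{T-t}\tau\Big)\cos\big(\omega(T-t)\big)\,\chi(x)\cos\xi x.
$$

This function is smooth, with compact support in $(0,1)\times(T-\tau,T-\tau/2)$. Let $u^\xi$ be the response from rest to $f=k\partial_xw_\xi$ and $h=0$. Then

$$
f(x,T-s)=\chi(s/\tau)\cos\omega s\,\big(\chi(x)\sin\xi x+O(\xi^{-1})\big).
$$

By (5.1) and (5.3),

$$
\langle\rho u^\xi_t(T),v_t(0)\rangle=\frac{c_1\tau}4\big(1+O(\sqrt\delta)+o(1)\big)\qquad(\xi\to\infty).
$$

Fix $\delta$ small, and then $\xi_0$ large. We obtain

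$$
\|u^\xi_t(T)\|\ge c\,\xi^2\qquad\text{whenever }\xi\ge\xi_0\text{ and }\delta\xi^2\le T.\tag{5.4}
$$

Since $w_\xi$ has compact support in $x$, differentiation and interpolation give

$$
\|\partial_xw_\xi\|_\alpha\le C\xi^\alpha,\qquad\|\partial_t^2w_\xi\|_\beta+\|\partial_x^2w_\xi\|_\beta+\|w_\xi\|_\beta\le C\xi^{\beta+1}.\tag{5.5}
$$

**Step 2: superposition.** Let $\mathcal J$ be a nonempty set of numbers $\xi=2\pi\cdot2^j$ in the range of (5.4). The corresponding $w_\xi$ have disjoint time supports. Put

$$
w=\sum_{\xi\in\mathcal J}\pm\,\xi^{-2}w_\xi,
$$

and let $u=(\phi,\psi)$ be the response from rest to $f=kw_x$, $h=0$. The average of $\|u_t(T)\|^2$ over all choices of signs is $\sum_\xi\xi^{-4}\|u^\xi_t(T)\|^2$. By (5.4) and (5.5), some choice therefore satisfies

$$
\|u_t(T)\|\ge c|\mathcal J|^{1/2},\qquad\|f\|_{L^q(0,T;\mathbb H^\alpha)}\le C\big\|(\xi^{\alpha-\sigma_q})_{\xi\in\mathcal J}\big\|_{\ell^q}.
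$$

**Step 3: transfer to the second equation.** The pair $(\phi,\psi+w)$ is the response from rest to the disturbance $(0,h)$, where

$$
h=\rho_2w_{tt}-bw_{xx}+g*w_{xx}+kw.
$$

Its velocity at time $T$ is again $u_t(T)$, because $w$ vanishes near $T$. By (5.5) and Young's convolution inequality,

$$
\|h\|_{L^q(0,T;\mathbb H^\beta)}\le C\big\|(\xi^{\beta+1-\sigma_q})_{\xi\in\mathcal J}\big\|_{\ell^q}.
$$

**Step 4: choice of frequencies.** With $\sigma=\alpha$ or $\sigma=\beta+1$, the corresponding gain is at least

$$
c\,|\mathcal J|^{1/2}\,\big\|(\xi^{\sigma-\sigma_q})_{\xi\in\mathcal J}\big\|_{\ell^q}^{-1}.
$$

Let $T$ be large. If $\sigma<\sigma_q$, take a single $\xi\asymp T^{1/2}$. If $\sigma=\sigma_q$ and $q>2$, take all available frequencies, so that $|\mathcal J|\asymp\log T$. Both choices give $c\Lambda_q(\sigma,T)$.

In the remaining cases, and for bounded $T\ge2$, it suffices that the gains are positive and nondecreasing in $T$. ∎

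### 5.4 Proofs of the main results

*Proof of Theorems 1 and 2.* Propositions 2 and 4 give (2.3), and the table follows from the definition of $\Lambda_q$. Adding the bounds of Propositions 2 and 3 gives (2.2) and (2.4). ∎

*Proof of Theorem 3.* (i) As in the necessity argument of [4], we use the part of the history inherited from the initial state. Here $\psi_0(s)=\sin\pi x$, so $\eta^t(s)=\psi(t)-\sin\pi x$ for $s>t$. Therefore

$$
\|X(t)\|_{\mathcal H}^2\ge b_\infty\|\psi_x(t)\|^2+G(t)\|\psi_x(t)-\pi\cos\pi x\|^2\ge\frac{b_\infty G(t)}{b_\infty+G(t)}\cdot\frac{\pi^2}2.
$$

Since $b_\infty+G(t)\le b$, the claim follows.

(ii) We have

$$
\rho_1\|c_1\cos\omega t\,\sin\xi x\|^2+k\|\sin\omega t\,\cos\xi x\|^2=k/2.
$$

For a fixed small $\delta$ and all large $\xi$, Lemma 5.3 thus gives $\|Y(t)\|_{\mathcal H}\ge\frac12\|Y(0)\|_{\mathcal H}$ on $[0,\delta\xi^2]$. Given $t\ge1$, take the smallest such $\xi$ with $\delta\xi^2\ge t$. Then $\xi\le Ct^{1/2}$, and $X_0=Y(0)/\|Y(0)\|_{\mathcal H}$ has the required properties. ∎

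*Proof of Corollary 1.* Sufficiency in (i) and (ii) follows from Theorem 1, with $\overline G(t)=t^{-1}\int_0^tG$ and $\overline G(t)=C(1+t)^{-m}$ respectively. Necessity follows from Theorem 3, since the gain terms vanish when $f=h=0$.

In (iii), integrating the differential inequality gives $g(t)\le C(1+t)^{-1/(\delta_1-1)}$. Hence $C(1+t)^{-(2-\delta_1)/(\delta_1-1)}$ is a doubling majorant. For the kernel $c(1+t)^{-1/(\delta_1-1)}$, Theorem 3(i) gives the matching lower bound. ∎

## 6 Conclusion

For the clamped beam under Assumption 1, the tail of the kernel determines how fast a bounded past is forgotten, while the wave speeds determine which disturbances can be tolerated. At equal speeds, all $L^q$ gains are finite. At unequal speeds, the critical spatial regularity is $2-2/q$ for the transverse force and one derivative less for the distributed moment, whatever the kernel. Kernels that are unbounded at the origin, variable coefficients and boundary disturbances are not treated here.
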